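# OPAL: One-Pass Atom Learning and the Worst-Case Advantage of Orthogonal Dictionaries at Constant Density

Claude

*Autonomous unpublished manuscript*

## Abstract

COMPOT compresses a whitened $m\times n$ weight matrix with $k$ orthonormal atoms and $s$ coefficients per column, and it learns the atoms by alternating minimization. However, a randomly rotated basis of the leading singular subspace already retains, in expectation, a fraction close to $\gamma(s/k)$ of the rank-$k$ SVD energy of any matrix. Here $\gamma$ is an explicit function with $\gamma(1/2)\approx0.929$. We determine how much learning adds in the worst case. If $s/k$ is bounded away from $0$ and $1$, and $k\le n\le c_0k^{3/2}/\log k$ for a small constant $c_0$, the answer is $\Theta(\sqrt{k/n})$. We propose **OPAL** (**O**ne-**P**ass **A**tom **L**earning), which attains this order in expectation on every matrix. After the SVD, its cost is of the order of at most one COMPOT iteration. Gaussian matrices show that no orthogonal dictionary can guarantee a larger order. On Gaussian matrices with a complete dictionary, $T$ COMPOT iterations from either published initialization gain only $O(Tk/n)$ in expectation. Alternating minimization therefore needs $\Omega(\sqrt{n/k})$ iterations to match one pass.

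## 1 Introduction

Sparse dictionary factorization has become a competitive alternative to low-rank compression of transformer weights [1–4]. COMPOT [1] requires the dictionary to have orthonormal columns, so that each iteration consists of hard thresholding and a Procrustes step. Its analysis shows that the error never increases and, under a non-degeneracy assumption, that the iterates converge. It does not say how small the error becomes, or how much a better solver could achieve.

A natural baseline is to rotate the leading $k$ singular vectors at random and then threshold. At COMPOT's default $k/s=2$, this retains about $92.9\%$ of the rank-$k$ SVD energy of any matrix when $k$ is large. The value of learning is the excess over this baseline. Since $k$ atoms can be aligned with only $k$ of $n$ unrelated columns, one might expect the worst-case excess to be of order $k/n$.

In this work we show that the correct order is $\sqrt{k/n}$. Throughout this introduction, $s/k$ is bounded away from $0$ and $1$, and $k\le n\le c_0k^{3/2}/\log k$.

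**First**, OPAL has an expected advantage $\Omega(\sqrt{k/n})$ on *every* matrix. We assume no generative model, incoherence or spectral gap. Each atom is drawn from an explicit distribution and is never revised.

**Second**, this order is optimal. On Gaussian matrices even the global minimizer of the COMPOT objective has an expected advantage of only $O(\sqrt{k/n})$.

**Third**, a bounded number of COMPOT iterations falls quadratically short. On a Gaussian matrix with a complete dictionary, $T$ iterations from the SVD or random-column initialization have an expected advantage $O(Tk/n)$. We also give matrices on which the SVD initialization, at $k/s=2$, stays at about half of the energy forever.

Overall, the worst-case guarantee of COMPOT can be raised to $\gamma(s/k)+\Theta(\sqrt{k/n})$ at no extra asymptotic cost, and no solver for its objective can raise it further.

## 2 Related Work

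### 2.1 Orthogonal Dictionaries for Compression

Alternating thresholding and Procrustes steps were used for images by Bao, Cai and Ji [5]. CoSpaDi [2] applies general dictionaries to transformer weights. COMPOT [1] makes them orthogonal, ROCKET [3] replaces the iteration by a spectral step and a least-squares refit, and MORS [4] adds a loss-aware metric. The evidence for the approximation quality of these methods is empirical. We know of no earlier guarantee of an advantage of order $\sqrt{k/n}$ for arbitrary matrices, even without a limit on running time.

### 2.2 Guarantees for Dictionary Learning

Recovery guarantees assume that a hidden dictionary generates the columns [6–8]. Statistical guarantees compare empirical and population objectives or minimizers [9, 10]. Our Gaussian upper bound is a standard uniform-deviation argument of this kind, and the matching guarantee for every matrix is the main new result.

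For a Gaussian population, Mallat and Zeitouni [11] conjectured that the principal basis is optimal. Gao, Ji and Liu [12] proved this up to a factor $1+O(s^{-1/2})$ in retained energy. Their setting corresponds to $n=\infty$, and we use the same threshold relaxation.

### 2.3 Advantage over a Random Solution

Measuring an algorithm by its advantage over a random solution follows Håstad and Venkatesh [13]. Square-root advantages are known for certain bounded-degree constraint satisfaction problems [14]. Our sampling rule is inspired by Subag's Hessian-following algorithm for spherical spin glasses [15], applied to the quartic criterion of [7]. Subag's objective is random, whereas ours is arbitrary, so we replace random-matrix estimates by an exact positivity argument. The analysis also borrows budget-dependent thresholds from the multisecretary problem [16] and quadratically penalized suprema from [17].

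## 3 Method

### 3.1 Problem Setup

Let $W\in\mathbb R^{m\times n}$ be a nonzero whitened weight matrix with columns $w_j$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $D\in\mathbb R^{m\times k}$ satisfy $D^\top D=I_k$, and let $\mathcal H_s$ keep the $s$ entries of largest magnitude in each column. The best code with at most $s$ nonzeros per column is $\mathcal H_s(D^\top W)$, so

$$\min_S\|W-DS\|_F^2=\|W\|_F^2-f(D),\qquad f(D)=\|\mathcal H_s(D^\top W)\|_F^2 .$$

We call $f(D)$ the *retained energy*. It is at most the rank-$k$ SVD energy $E_k=\sum_{i\le k}\sigma_i^2$. COMPOT iterates

$$S^{(t+1)}=\mathcal H_s\big(D^{(t)\top}W\big),\qquad D^{(t+1)}\in\arg\max_{D^\top D=I_k}\big\langle D,WS^{(t+1)\top}\big\rangle. \tag{1}$$

It starts either from the leading left singular vectors or from $k$ randomly chosen, orthonormalized columns of $W$.

### 3.2 Preliminaries: Random vs. Learned Rotations

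Let $g\sim N(0,1)$. For $0<p\le1$, define $\tau(p)\ge0$ and $\gamma(p)$ by

$$\mathbb P\big(g^2>\tau(p)\big)=p,\qquad \gamma(p)=\mathbb E\big[g^2\,\mathbf 1\{g^2>\tau(p)\}\big].$$

The function $\gamma$ is continuous and strictly increasing. It is smooth on $(0,1)$, with $\gamma'=\tau$.

By Lemma A.1, a uniformly random orthonormal basis of the leading $k$-dimensional singular subspace satisfies

$$(1-s^{-1/2})\,\gamma(s/k)\le \mathbb E f(D)/E_k\le\gamma(s/k)$$

for every $W$. We call $f(D)/E_k-\gamma(s/k)$ the *advantage* of $D$.

### 3.3 OPAL: One-Pass Atom Learning

**Drawing one atom.** Let $\mathcal V$ be the $d$-dimensional subspace in which the next atom is to be chosen. Put

$$R_j=|P_{\mathcal V}w_j|^2,\qquad u_j=P_{\mathcal V}w_j/\sqrt{R_j},\qquad \kappa_j=R_j\Big/\sum_iR_i .$$

If $R_j=0$, let $u_j$ be any unit vector in $\mathcal V$. Draw independent standard Gaussian vectors $a,b$ in $\mathcal V$, and set

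$$A=\sum_j\kappa_j\big(\langle u_j,a\rangle^2-1\big)u_ju_j^\top,\qquad v=b+\sqrt{dn}\,Ab. \tag{2}$$

For a small constant $\alpha>0$, the atom is $\hat x=x/|x|$, where

$$x=\begin{cases}a/|a|+v/|v|&\text{with probability }\alpha,\\ v&\text{otherwise.}\end{cases} \tag{3}$$

For $d\ge2$, all denominators are nonzero almost surely.

*Why two branches?* In the first branch, $v$ tends to have extra variance along the columns on which $a$ is already large. This produces heavier tails, which thresholding exploits. Unequal variances may also cause a second-order loss. The second branch turns those same unequal variances into a gain that covers the loss.

**Building the dictionary.** The constants $\varepsilon$ and $\alpha$ are fixed in the appendix.

> **Algorithm 1 (OPAL).** *Input:* the rank-$k$ SVD of $W$ and the sparsity $s$.
>
> 1. Set $h=\lfloor k/2\rfloor$. Draw a uniformly random orthonormal basis of the span of the first $h$ left singular vectors. Let $\mathcal V$ be the span of the next $k-h$.
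> 2. If $\|P_{\mathcal V}W\|_F^2\ge4\varepsilon E_k$, repeat the following $\lfloor\varepsilon k\rfloor$ times: draw an atom $\hat x$ by (2)–(3), and replace $\mathcal V$ by $\mathcal V\cap\hat x^\perp$.
> 3. Complete $D$ with a uniformly random orthonormal basis of $\mathcal V$. Return $D$ and $\mathcal H_s(D^\top W)$.

**Cost.** We work in the $k$ singular coordinates and never form $A$. Drawing an atom and updating the residual columns then takes $O(nk+k^2)$ operations. For $n\ge k$, the total after the SVD is $O((m+n)k^2)$, counting Gaussian samples and square roots at unit cost. One iteration of (1) takes order $mnk$ operations with classical matrix multiplication.

## 4 Guarantees and Lower Bounds

### 4.1 Setup

Fix $\delta\in(0,1/2]$. We assume throughout that

$$k\le\min(m,n),\qquad \rho:=s/k\in[\delta,1-\delta].$$

Positive constants $c,C,c_0,\dots$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\delta$. A *Gaussian matrix* has independent $N(0,1)$ entries. All proofs are in Appendix A.

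### 4.2 Main Results

**Arbitrary matrices.**

**Theorem 1 (guaranteed advantage).** *There are $\varepsilon,\alpha,c_0,c>0$ such that, if $n\le c_0k^{3/2}/\log k$, then for every $W\in\mathbb R^{m\times n}$ the output of OPAL satisfies*

$$\mathbb E f(D)\ge\Big(\gamma(\rho)+c\sqrt{k/n}\Big)E_k .$$

Iteration (1) never decreases $f$, so COMPOT inherits this guarantee when OPAL is its initialization.

**Optimality.**

**Theorem 2 (limit for every solver).** *Let $k\le\ell\le\min(m,n)$, and let $W$ consist of an $\ell\times n$ Gaussian matrix and $m-\ell$ zero rows. Then*

$$\mathbb E\max_Df(D)\le\Big(\gamma(\rho)+C\sqrt{\ell/n}\Big)nk .$$

**Corollary 3 (worst-case value).** *If $n\le c_0k^{3/2}/\log k$, then*

$$\inf_{W\ne0}\ \max_D\ \frac{f(D)}{E_k}=\gamma(\rho)+\Theta\big(\sqrt{k/n}\big).$$

*If also $k\ge\delta m$ and $m\le n$, then the worst-case relative error of the COMPOT objective is*

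$$\sup_{W\ne0}\ \min_{D,S}\ \frac{\|W-DS\|_F^2}{\|W\|_F^2}=1-\frac km\,\gamma(\rho)-\Theta\big(\sqrt{k/n}\big).$$

Sharing one dictionary among $L$ whitened square matrices, as in the grouped scenario of [1], gives $n=Lm$. Within the stated range, the worst-case benefit of learning the shared dictionary therefore has order exactly $L^{-1/2}$.

**Number of alternating updates.**

**Theorem 4 (iteration lower bound).** *Let $m=k$, let $n\le k^{3/2}$, and let $W$ be Gaussian. Let $D^{(0)}$ be the SVD initialization, the random-column initialization, or any orthogonal matrix independent of $W$. For every $T\ge1$, with any tie-breaking in (1),*

$$\mathbb E f(D^{(T)})\le\Big(\gamma(\rho)+C\,T\,\frac kn\Big)nk .$$

Here $\mathbb E E_k=nk$. In the range of Theorem 1, COMPOT thus needs $T\ge c\sqrt{n/k}$ iterations to reach the expected retained energy of OPAL.

**Dictionary initialization.** On other matrices, no number of iterations suffices.

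**Proposition 5 (SVD initialization).** *From the SVD initialization, every iterate retains at least $\rho E_k$. Suppose that $m=k=2s$ is a power of two and $2k$ divides $n$. Then for every $t>0$ there is a matrix on which the SVD initialization is a fixed point and retains at most $(1/2+t)E_k$.*

## 5 Limitations and Conclusions

We showed that, at constant density and for $k\le n\le c_0k^{3/2}/\log k$, the worst-case advantage of a learned orthogonal dictionary has order $\sqrt{k/n}$. One randomized pass attains this order in expectation. On Gaussian matrices with a complete dictionary, COMPOT's published procedure needs $\Omega(\sqrt{n/k})$ iterations to do so.

The constants are not optimized, and the separation in Theorem 4 becomes effective only for large $n/k$. We make no claim about the accuracy of particular trained models. We also do not show that $O(\sqrt{n/k})$ COMPOT iterations suffice on Gaussian matrices. The leading constant of the advantage, larger $n$, and vanishing density are left for future work.

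## A Appendix

We use four standard results.

* **Gaussian Poincaré inequality** [18]. A polynomial $\phi$ of a standard Gaussian vector satisfies $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$.
* **Gaussian singular values** [19]. For $\ell\le n$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $\ell\times n$ Gaussian matrix lie within $\sqrt\ell+t$ of $\sqrt n$.
* **Contraction** [20, Theorem 4.12]. Let $\epsilon_j$ be independent uniform signs, and let $\phi_j$ be $L$-Lipschitz with $\phi_j(0)=0$. Over any bounded set of vectors $z$,
$$\Big\|\sup_z\Big|\sum_j\epsilon_j\phi_j(z_j)\Big|\Big\|_{L^4}\le2L\,\Big\|\sup_z\Big|\sum_j\epsilon_jz_j\Big|\Big\|_{L^4}.$$
* **VC inequality** [18]. Consider $n$ independent samples and a class of sets of VC dimension $V$. With probability at least $1-e^{-2nt^2}$, every empirical frequency is within $C\sqrt{V/n}+t$ of its probability.

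We also use the elementary threshold relaxation

$$|\mathcal H_l(y)|^2\le l\tau+\sum_i(y_i^2-\tau)_+\qquad(\tau\ge0). \tag{4}$$

### A.1 Random Rotation

**Lemma A.1 (random basis).** *Let $w\in\mathbb R^d$, let $1\le l\le d$, and let $O$ be a uniformly random orthogonal matrix. Then*

$$(1-l^{-1/2})\,\gamma(l/d)\,|w|^2\le\mathbb E|\mathcal H_l(O^\top w)|^2\le\gamma(l/d)\,|w|^2 .$$

**Proof.** Let $y$ be standard Gaussian in $\mathbb R^d$, and put $p=l/d$. The length and direction of $y$ are independent, so the middle term equals $|w|^2\,\mathbb E|\mathcal H_l(y)|^2/d$. Inequality (4) with $\tau=\tau(p)$ gives the upper bound.

The number $B$ of coordinates with $y_i^2>\tau(p)$ has mean $l$ and variance at most $l$. Given which coordinates these are, each has mean square $\gamma(p)/p$. Keeping the first $\min(B,l)$ of them retains at least $(l-\sqrt l)\gamma(p)/p$ in expectation. This gives the lower bound. $\square$

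### A.2 Analysis of a Single Atom

For $p\in[\delta/2,1-\delta/2]$, define

$$\psi_p(y)=(y^2-\tau(p))_+-\gamma(p)y^2+p\,\tau(p).$$

Section A.3 shows that $\psi_p$ measures the benefit of one atom to one column. For $q\ge0$, put

$$\Lambda_p(q)=\mathbb E\psi_p(\sqrt q\,g),\qquad \Psi_p(y,q)=\mathbb E\psi_p\Big(\frac{y+\sqrt q\,g}{\sqrt2}\Big),\qquad \eta_p(y)=\partial_q\Psi_p(y,1),$$

and let $\nu(q)=\min\{|q-1|,(q-1)^2\}$.

**Lemma A.2 (scalar estimates).** *Uniformly in $p\in[\delta/2,1-\delta/2]$, $y\in\mathbb R$ and $q\ge0$:*

*(a) $c_1\nu(q)\le\Lambda_p(q)\le C(q-1)^2$.*

*(b) $\Psi_p(y,q)\ge\Psi_p(y,1)+\eta_p(y)(q-1)-C_1\nu(q)$.*

*(c) $\mathbb E\eta_p(g)=0$, $\ \mathbb E[\eta_p(g)g^2]\ge c$, and $\mathbb E[\eta_p(g)(g^2-1)^2]\ge0$.*

**Proof.** We omit $p$ from the notation. The threshold $\tau$ is bounded above and below by positive constants. Let $\varphi$ be the standard normal density.

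(a) We have $\Lambda(1)=0$ and $\Lambda'(q)=\mathbb E[g^2\mathbf 1\{qg^2>\tau\}]-\gamma$. Hence $\Lambda'(1)=0$ and

$$\Lambda''(q)=\tau^{3/2}q^{-5/2}\varphi\big(\sqrt{\tau/q}\big).$$

This function is positive and bounded on $(0,\infty)$, and it is at least $c$ on $[1/2,3/2]$. Integrating twice proves (a).

(b) Write $\psi(y)=(1-\gamma)y^2+p\tau-\min(y^2,\tau)$. The first two terms contribute an affine function of $q$ to $\Psi$, with slope independent of $y$. The last term contributes a bounded function. For $q\ge1/2$, its first two $q$-derivatives are bounded uniformly in $y$, as one sees by differentiating the Gaussian density. The first-order Taylor remainder is therefore $O((q-1)^2)$ for $|q-1|\le1/2$, and $O(1+|q-1|)$ otherwise. This proves (b) and also shows that $\eta$ is bounded.

(c) For $r>0$ we have $\mathbb E\Psi(\sqrt r\,g,q)=\Lambda((r+q)/2)$, and so

$$\mathbb E\eta(\sqrt r\,g)=\tfrac12\Lambda'\big((r+1)/2\big).$$

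Let $\mathrm{He}_j$ denote the monic Hermite polynomials. By the heat equation, the $l$-th derivative of the left side at $r=1$ is $2^{-l}\mathbb E[\eta(g)\mathrm{He}_{2l}(g)]$. Thus

$$\mathbb E[\eta(g)\mathrm{He}_{2l}(g)]=\tfrac12\Lambda^{(l+1)}(1).$$

With $\beta=\frac12\Lambda''(1)\ge c$, the values for $l=0,1,2$ are $0$, $\beta$ and $\beta(\tau-5)/2$. Finally, $g^2=\mathrm{He}_2+1$ and $(g^2-1)^2=\mathrm{He}_4+4\,\mathrm{He}_2+2$. The three expectations in (c) are therefore $0$, $\beta$ and $\beta(\tau+3)/2$. $\square$

We now fix $\alpha=c_1/(c_1+C_1)$.

In the next two lemmas, $2\le d\le n$, the $u_j$ are unit vectors in $\mathbb R^d$, and the weights $\kappa_j\ge0$ sum to one. The numbers $p_j\in[\delta/2,1-\delta/2]$ are arbitrary. With $a,b,A,v$ as in (2), define

$$F(x)=\sum_j\kappa_j\psi_{p_j}(\langle u_j,x\rangle),\qquad N=\frac{\mathbb E|v|^2}d,\qquad x_0=\frac v{\sqrt N},\qquad x_1=\frac{a+x_0}{\sqrt2}.$$

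**Lemma A.3 (gain before normalization).**

$$\alpha\,\mathbb EF(x_1)+(1-\alpha)\,\mathbb EF(x_0)\ge c\sqrt{d/n}.$$

**Proof.** Put $\theta=\sqrt{dn}$, $\Gamma_{ij}=\langle u_i,u_j\rangle$ and $\mu=\sum_{i,j}\kappa_i\kappa_j\Gamma_{ij}^4$. Then $\mu\ge\sum_j\kappa_j^2\ge1/n$. Since $\mathbb EA=0$ and $\mathbb E\|A\|_F^2=2\mu$,

$$1\le N=1+2n\mu\le3n\mu .$$

Let $y_j=\langle u_j,a\rangle$. Given $a$, the variable $\langle u_j,x_0\rangle$ is centered Gaussian with variance

$$q_j=|u_j+\theta Au_j|^2/N.$$

Set $J=\sum_j\kappa_j\mathbb E\nu(q_j)$. Since $\mathbb E\Psi_p(g,1)=\Lambda_p(1)=0$ and $\mathbb E\eta_p(g)=0$, Lemma A.2 gives

$$\mathbb EF(x_0)\ge c_1J,\qquad \mathbb EF(x_1)\ge\sum_j\kappa_j\mathbb E[\eta_{p_j}(y_j)q_j]-C_1J .$$

By the choice of $\alpha$, the terms in $J$ cancel in the mixture. It remains to bound the sum.

Fix $j$ and write $a=y_ju_j+a'$, where $a'$ is independent of $y_j$. With $z_i=\langle u_i,a'\rangle$, we have $\mathbb Ez_i^2=1-\Gamma_{ij}^2$ and

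$$\langle u_i,a\rangle^2-1=\Gamma_{ij}^2(y_j^2-1)+2\Gamma_{ij}y_jz_i+(z_i^2-\mathbb Ez_i^2).$$

Consequently $Au_j=(y_j^2-1)V_2+y_jV_1+V_0$, where

$$V_2=\sum_i\kappa_i\Gamma_{ij}^3u_i,\qquad V_1=2\sum_i\kappa_i\Gamma_{ij}^2z_iu_i,\qquad V_0=\sum_i\kappa_i\Gamma_{ij}(z_i^2-\mathbb Ez_i^2)u_i .$$

The vector $V_2$ is deterministic, $V_1$ is odd in $a'$, and $V_0$ is even in $a'$ with mean zero. All cross terms therefore vanish when we average over $a'$:

$$\mathbb E\big[|Au_j|^2\mid y_j\big]=(y_j^2-1)^2|V_2|^2+y_j^2\,\mathbb E|V_1|^2+\mathbb E|V_0|^2,$$

$$\mathbb E\big[u_j^\top Au_j\mid y_j\big]=(y_j^2-1)\sum_i\kappa_i\Gamma_{ij}^4 .$$

By Lemma A.2(c), whatever the vectors $u_i$ are,

$$\mathbb E\big[\eta_{p_j}(y_j)|Au_j|^2\big]\ge0,\qquad \mathbb E\big[\eta_{p_j}(y_j)\,u_j^\top Au_j\big]\ge c\sum_i\kappa_i\Gamma_{ij}^4 .$$

Expanding $Nq_j=1+2\theta\,u_j^\top Au_j+\theta^2|Au_j|^2$ yields

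$$\sum_j\kappa_j\mathbb E[\eta_{p_j}(y_j)q_j]\ge\frac{2c\,\theta\mu}{N}\ge\frac{2c}3\sqrt{\frac dn}.\qquad\square$$

**Lemma A.4 (gain of a unit atom).** *Suppose that $\sum_j\kappa_ju_ju_j^\top\preceq(K/d)I$, where $K$ depends only on $\delta$. Then the atom $\hat x$ of (3) satisfies*

$$\mathbb EF(\sqrt d\,\hat x)\ge c\sqrt{d/n}-C\omega,\qquad \omega=\frac{\sqrt n\,\log n}{d}.$$

**Proof.** Each $\psi_p$ is $1$-Lipschitz as a function of $y^2$. By Cauchy–Schwarz,

$$|F(z)-F(z')|\le\frac Kd\,|z-z'|\,|z+z'|,\qquad |F(z)|\le C\Big(1+\frac{|z|^2}d\Big). \tag{5}$$

The second bound settles the case $\omega>1$, so assume $\omega\le1$.

Let $M=1+\max_j(\langle u_j,a\rangle^2+\langle u_j,b\rangle^2)$. A union bound gives $\mathbb EM^4\le C\log^4n$. The Jacobians of $v$ in $b$ and in $a$ are

$$I+\theta A\qquad\text{and}\qquad2\theta\sum_j\kappa_j\langle u_j,a\rangle\langle u_j,b\rangle u_ju_j^\top .$$

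Both have operator norm at most $1+\theta KM/d\le CM\sqrt{n/d}$.

We have $\mathbb E|x_0|^2=d$. Write $\operatorname{Var}|x_0|^2=d^2t^2$ with $t\ge0$. Since $N\ge1$, the Poincaré and Cauchy–Schwarz inequalities give

$$d^2t^2\le C\,\frac nd\,\mathbb E\big[M^2|x_0|^2\big]\le C\,\frac nd\,(\log n)^2\,d(1+t).$$

Thus $t^2\le C\omega^2(1+t)$, and so $t\le C\omega$. Moreover,

$$\mathbb E\langle a,x_0\rangle^2=\frac{\mathbb E|(I+\theta A)a|^2}N\le C\omega^2d^2,\qquad \operatorname{Var}|a|^2=2d\le C\omega^2d^2 .$$

It follows that

$$\xi=\frac{\big||a|^2-d\big|+\big||x_0|^2-d\big|+|\langle a,x_0\rangle|}{d}\qquad\text{satisfies}\qquad\mathbb E\xi\le C\omega .$$

The squared norms of $a$, $x_0$ and $x_1$ all lie within $\xi d$ of $d$. If $\xi\le1/4$, then $\sqrt d\,\hat x$ is within $C\xi\sqrt d$ of $x_1$ in the first branch of (3), and of $x_0$ in the second. By the first bound in (5), the corresponding values of $F$ differ by at most $C\xi$. If $\xi>1/4$, the same conclusion follows from the second bound in (5). Taking expectations and applying Lemma A.3 completes the proof. $\square$

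### A.3 Proof of Theorem 1

By compactness, we can choose $0<\varepsilon\le\delta/8$ such that

$$(1-4\varepsilon)\,\gamma(\min\{1,2\rho\})\ge\gamma(\rho)+c\qquad\text{for all }\rho\in[\delta,1-\delta].$$

Taking $c_0$ small forces $k$ to be large, because $k\le n\le c_0k^{3/2}/\log k$. We normalize $E_k=1$. Call the span of the first $h$ singular vectors the *head*, and let $E'$ be the energy of $W$ in the initial subspace $\mathcal V$.

**Case $E'<4\varepsilon$.** Keep the $\min(s,h)$ largest head coefficients of each column. By Lemma A.1,

$$\mathbb Ef(D)\ge(1-Ck^{-1/2})(1-4\varepsilon)\,\gamma(\min\{1,2\rho\})\ge\gamma(\rho)+c .$$

This suffices because $k\le n$.

**Case $E'\ge4\varepsilon$.** We exhibit a feasible choice of $s$ coefficients per column. Hard thresholding retains at least as much energy as this choice.

Put $d_0=k-h$. Give each column a budget of $s_0=\lfloor\rho d_0\rfloor$ coefficients in $\mathcal V$ and $s-s_0$ in the head. Since $\rho h\le s-s_0\le h$, Lemma A.1 shows that the head contributes at least $\gamma(\rho)(1-E')-Ck^{-1/2}$ in expectation.

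*Residual matrix.* At every step,

$$\|P_{\mathcal V}W\|_{\rm op}^2\le\sigma_{h+1}^2\le2/k.$$

Each atom therefore removes at most $2/k$ of the residual energy $R=\sum_jR_j$. Throughout step 2 of the algorithm,

$$R\ge2\varepsilon,\qquad \frac k4\le d\le k,\qquad \sum_j\kappa_ju_ju_j^\top\preceq\frac1{\varepsilon d}\,I. \tag{6}$$

*Selection rule.* Let $s_j$ be the unused budget of column $j$ in $\mathcal V$, and put $p_j=s_j/d$. At most $\varepsilon k\le2\varepsilon d_0$ atoms are drawn, so at all times

$$\frac\delta2\le\rho-2\varepsilon-\frac1{d_0}\le p_j\le\frac\rho{1-2\varepsilon}\le1-\frac\delta2 .$$

When an atom $\hat x$ is drawn, put $z_j=d\langle u_j,\hat x\rangle^2$. Column $j$ keeps its coefficient on this atom exactly when $z_j>\tau(p_j)$. Let $I_j$ be the indicator of this event.

*Potential.* Define

$$\Pi=(\text{energy kept so far in step 2})+\sum_jR_j\,\gamma(p_j).$$

Initially $\Pi\ge\gamma(\rho)E'-C/k$. In one step, column $j$ keeps energy $R_jz_jI_j/d$, and its state becomes

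$$R_j'=R_j\Big(1-\frac{z_j}d\Big),\qquad p_j'=p_j+\frac{p_j-I_j}{d-1}.$$

Since $\gamma'=\tau$, we have $\gamma(p_j')=\gamma(p_j)+\tau(p_j)(p_j-I_j)/d+O(d^{-2})$. Column $j$ therefore changes $\Pi$ by

$$\frac{R_j}d\Big[z_jI_j-\gamma(p_j)z_j+\tau(p_j)(p_j-I_j)+O\Big(\frac{1+z_j}d\Big)\Big].$$

The first three terms in the bracket sum to $\psi_{p_j}(\sqrt{z_j})$. Also $\sum_j\kappa_jz_j\le1/\varepsilon$ by (6). The total change is thus

$$\frac Rd\Big[F(\sqrt d\,\hat x)+O(1/d)\Big].$$

Condition on the past and apply Lemma A.4 with $K=1/\varepsilon$. We have $n\log n\le Cc_0d^{3/2}$. For small $c_0$, both $\omega$ and $1/d$ are therefore absorbed by the main term, and the bracket has conditional mean at least $c\sqrt{k/n}$. By (6), the $\lfloor\varepsilon k\rfloor$ steps together raise $\mathbb E\Pi$ by at least $c\sqrt{k/n}$.

*Completion.* In the random basis of step 3, column $j$ keeps its $s_j\ge ck$ largest coefficients. By Lemma A.1, their expected energy is at least $R_j\gamma(p_j)-CR_jk^{-1/2}$. Adding all contributions gives

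$$\mathbb Ef(D)\ge\gamma(\rho)+c\sqrt{k/n}-Ck^{-1/2}.$$

The last term is absorbed because $\sqrt{k/n}\ge k^{-1/4}$ and $k$ is large. $\square$

### A.4 Gaussian Matrices

From now on, write $\tau=\tau(\rho)$, $\gamma=\gamma(\rho)$, $\Lambda=\Lambda_\rho$ and $\chi(y)=\min(y^2,\tau)$. For an $\ell\times n$ Gaussian matrix $G$ with columns $g_j$, define

$$X(v)=\sum_j\big[\mathbb E\chi(\langle v,g_j\rangle)-\chi(\langle v,g_j\rangle)\big],\qquad v\in\mathbb R^\ell .$$

Since $(y^2-\tau)_+=y^2-\chi(y)$ and $\chi(y)=(1-\gamma)y^2+\rho\tau-\psi_\rho(y)$,

$$n\rho\tau+\sum_j\big(\langle v,g_j\rangle^2-\tau\big)_+=|G^\top v|^2-n(1-\gamma)|v|^2+n\Lambda(|v|^2)+X(v). \tag{7}$$

**Lemma A.5 (uniform deviations).** *Fix $e\in\mathbb R^\ell$, and let $X^*(t)=\sup_{|v-e|\le t}|X(v)-X(e)|$. Then $\|X^*(t)\|_{L^4}\le Ct\sqrt{n\ell}$. Moreover, for every $\lambda>0$,*

$$\mathbb E\sup_v\Big[X(v)-X(e)-\frac{\lambda n}2|v-e|^2\Big]\le\frac{C\ell}\lambda .$$

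**Proof.** Symmetrize, condition on $G$, and apply contraction to

$$\phi_j(z)=\chi(\langle e,g_j\rangle+z)-\chi(\langle e,g_j\rangle).$$

These functions are $2\sqrt\tau$-Lipschitz and vanish at zero. Hence

$$\|X^*(t)\|_{L^4}\le Ct\,\Big\|\,\Big|\sum_j\epsilon_jg_j\Big|\,\Big\|_{L^4}\le Ct\sqrt{n\ell}.$$

For the second claim, put $t_i=2^i\lambda^{-1}\sqrt{\ell/n}$. The supremum is at most

$$X^*(t_0)+\sum_{i\ge1}\big(X^*(t_i)-\lambda nt_i^2/8\big)_+ .$$

The first term has mean at most $C\ell/\lambda$. Since $(z-z_0)_+\le z^4/z_0^3$ for $z_0>0$, the $i$-th summand has mean at most $C4^{-i}\ell/\lambda$. $\square$

**Proof of Theorem 2.** Let $G$ be the Gaussian block, and let $v_i$ consist of the corresponding $\ell$ coordinates of atom $i$. Then $|v_i|\le1$. By (4), $f(D)$ is at most the sum over $i$ of the left side of (7) at $v_i$. That expression does not decrease when $v_i$ is lengthened to a unit vector. Since $\Lambda(1)=0$,

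$$\max_Df(D)\le k\Big[\|G\|_{\rm op}^2-n(1-\gamma)+\sup_{|v|\le1}X(v)\Big].$$

The singular value bound gives $\mathbb E\|G\|_{\rm op}^2\le n+C\sqrt{n\ell}$. Lemma A.5 with $e=0$ bounds the mean of the last term by $C\sqrt{n\ell}$. $\square$

**Proof of Corollary 3.** Theorem 1 and the inequality $E_k\ge(k/m)\|W\|_F^2$ give both lower bounds on the retained energy.

For the converse bounds, apply Theorem 2. With $\ell=k$, the variable

$$\max_Df(D)-\big(\gamma+C\sqrt{k/n}\big)E_k$$

has nonpositive mean. With $\ell=m$, so does

$$\max_Df(D)-\frac km\big(\gamma+C\sqrt{m/n}\big)\|W\|_F^2 .$$

Each is therefore nonpositive for some nonzero $W$. In the second statement, $\delta m\le k\le m$ makes $\sqrt{m/n}$ and $\sqrt{k/n}$ comparable. $\square$

### A.5 Analysis of Alternating Minimization

We adopt the assumptions of Theorem 4. We may suppose that $n\ge C_0k$ for a large constant $C_0$, since otherwise the theorem follows from $f\le\|W\|_F^2$. The first lemma shows that the iterates cannot move far without gaining energy. The second shows that they cannot gain much energy without moving far.

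**Lemma A.6 (bounded movement).** *For a constant $C_2\ge1$,*

$$n\,\mathbb E\|D^{(T)}-D^{(0)}\|_F^2\le C_2T\,\mathbb E\big[f(D^{(T)})-f(D^{(0)})\big]+Ck^2 .$$

**Proof.** Let $D'$ be the update of $D$. Let $\Omega$ be the set of entries selected by thresholding, $P_\Omega$ the restriction to those entries, and $S=P_\Omega(D^\top W)$. Then

$$f(D')\ge\|P_\Omega(D'^\top W)\|_F^2=f(D)+2\langle D'-D,WS^\top\rangle+\big\|P_\Omega\big((D'-D)^\top W\big)\big\|_F^2 .$$

The middle term is nonnegative by (1). In particular, $f$ never decreases.

Put $c_2=\frac14\mathbb P(g^2>2/\delta)$. For unit vectors $x,x'$, the set

$$\{w:\ \langle x,w\rangle^2>2/\delta,\ \ |\langle x',w\rangle|>c_2\}$$

has Gaussian measure at least $3c_2$. These sets are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(k)$.

Let $\mathcal E$ be the event that every such set contains at least $c_2n$ columns and that $|w_j|^2\le2k$ for all $j$. For large $C_0$, the VC inequality and a chi-square tail bound give

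$$\mathbb P(\mathcal E^c)\le e^{-cn}+ne^{-ck}\le Ck/n ,$$

where we used $n\le k^{3/2}$.

On $\mathcal E$, a coefficient whose square exceeds $2/\delta\ge|w_j|^2/s$ must be among the $s$ largest in its column. Take $x$ to be an atom of $D$ and $x'$ the direction in which that atom moves. Summing over the atoms gives

$$f(D')-f(D)\ge c_2^3\,n\,\|D'-D\|_F^2\qquad\text{on }\mathcal E .$$

Now sum over the iterations, using

$$\|D^{(T)}-D^{(0)}\|_F^2\le T\sum_{t<T}\|D^{(t+1)}-D^{(t)}\|_F^2 .$$

On $\mathcal E^c$, use $\|D^{(T)}-D^{(0)}\|_F^2\le4k$ and the monotonicity of $f$. $\square$

**Lemma A.7 (energy near the initialization).** *For $0<\lambda\le1$,*

$$\mathbb Ef(D^{(0)})\ge\gamma nk-Ck^2,\qquad \mathbb E\max_D\Big[f(D)-\lambda n\|D-D^{(0)}\|_F^2\Big]\le\gamma nk+\frac{Ck^2}\lambda .$$

**Proof.** For the random-column initialization, resample the $k$ selected columns after $D^{(0)}$ has been formed. This changes $f$, uniformly in $D$, by a quantity of mean at most $2k^2$. The new matrix is Gaussian and independent of $D^{(0)}$. It thus suffices to treat the independent and SVD initializations.

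Put $Y=D^{(0)\top}W$ and $D=D^{(0)}O$. Then $f(D)=\|\mathcal H_s(O^\top Y)\|_F^2$ and $\|D-D^{(0)}\|_F=\|O-I\|_F$.

For an independent initialization, $Y$ is Gaussian. For the SVD initialization, both quantities in the lemma are unaffected by the signs of the singular vectors. We may therefore take $Y=\Sigma V^\top$, where $\Sigma$ holds the singular values and $V$ is an independent, uniformly random $n\times k$ matrix with orthonormal columns.

*Initial energy.* If $Y$ is Gaussian, Lemma A.1 gives $\mathbb Ef(D^{(0)})\ge(1-s^{-1/2})\gamma nk$.

In the SVD case, the columns of $V^\top$ are rotation invariant. Hence $\mathbb E_V\|\mathcal H_s(\Sigma V^\top)\|_F^2$ is a symmetric function of $(\sigma_1^2,\dots,\sigma_k^2)$. It is also convex, being an average of maxima of linear functions. Replacing every $\sigma_i^2$ by their mean cannot increase it, and Lemma A.1 then gives the same bound.

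Since $nk/\sqrt s\le Ck^2$, the first claim follows.

*Coupling.* We write $Y=BG$, where $G$ is Gaussian and $\|G\|_F=\|Y\|_F$. In the independent case, take $B=I$. In the SVD case, draw an independent uniformly random orthogonal $k\times k$ matrix $U$, and set

$$G=U\Sigma(VU)^\top,\qquad B=\Sigma U\Sigma^{-1}U^\top .$$

The matrix $VU$ is uniform and independent of $(U,\Sigma)$, so $G$ is Gaussian.

Let $\mathcal F$ be the event that all singular values of $G$ lie within $2\sqrt k$ of $\sqrt n$. It has probability at least $1-2e^{-k/2}$. On $\mathcal F$, both $B-I$ and $GG^\top/n-I$ have operator norm $O(\sqrt{k/n})$. The equality $\|BG\|_F=\|G\|_F$ then gives

$$\|B\|_F^2-k=-\operatorname{tr}\big[(B^\top B-I)(GG^\top/n-I)\big]=O(k^2/n).$$

Let $v_i=B^\top Oe_i$, where $e_i$ are the coordinate vectors. On $\mathcal F$, Lemma A.2(a) and the triangle inequality give

$$\sum_i\Lambda(|v_i|^2)\le\frac{Ck^2}n,\qquad \sum_i|v_i-e_i|^2\le2\|O-I\|_F^2+\frac{Ck^2}n .$$

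*Penalized maximum.* Apply (4) and sum (7) over $v_1,\dots,v_k$. We have $\sum_i|G^\top v_i|^2=\|G\|_F^2$ and $\sum_i|v_i|^2=\|B\|_F^2$. On $\mathcal F$ we obtain, for every $O$,

$$f(D)-\lambda n\|O-I\|_F^2\le\|G\|_F^2-(1-\gamma)nk+Ck^2+\sum_i\big(X(e_i)+\zeta_i\big),$$

where $\zeta_i\ge0$ is the penalized supremum of Lemma A.5 at $e=e_i$.

The left side never exceeds $\|G\|_F^2$, and $|X(e_i)|\le\tau n$. The inequality therefore holds everywhere once we add $Cnk\,\mathbf 1_{\mathcal F^c}$ to its right side. Now take expectations, using

$$\mathbb E\|G\|_F^2=nk,\qquad \mathbb EX(e_i)=0,\qquad \mathbb E\zeta_i\le Ck/\lambda,\qquad nk\,e^{-k/2}\le Ck^2 .$$

This proves the second claim. $\square$

**Proof of Theorem 4.** Take $\lambda=1/(2C_2T)$. Lemmas A.6 and A.7 give

$$\mathbb Ef(D^{(T)})\le\gamma nk+CTk^2+\tfrac12\,\mathbb E\big[f(D^{(T)})-f(D^{(0)})\big].$$

Substituting $\mathbb Ef(D^{(0)})\ge\gamma nk-Ck^2$ and rearranging yields $\mathbb Ef(D^{(T)})\le\gamma nk+CTk^2$. $\square$

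**Proof of Proposition 5.** Keeping the first $s$ singular coordinates retains $\sum_{i\le s}\sigma_i^2\ge\rho E_k$, and $f$ never decreases.

For the example, let $H$ be a $k\times k$ Hadamard matrix, and let $P$ project onto the first $s$ coordinates. Let $\Delta$ be diagonal with strictly decreasing entries in $[1,1+t/2]$. Form $W$ from $n/(2k)$ copies of

$$\Delta\,\big[\,(I+tP)H,\ \ (I+t(I-P))H\,\big].$$

The matrix $WW^\top$ is a multiple of $\Delta^2$, so the SVD initialization is $I$ up to signs. Thresholding keeps exactly the entries that carry the factor $1+t$. For $D=I$, the matrix $WS^\top$ is then diagonal and positive definite, so the unique Procrustes update is again $I$. The same holds for every choice of signs. The retained fraction is

$$\frac{(1+t)^2}{1+(1+t)^2}\le\frac12+t.\qquad\square$$
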